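# Sharp Network Thresholds for Gradient Tracking with Unlimited Local Updates on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when decentralized gradient tracking can use an unlimited local-update budget with no drift safeguard, proximal term, or shrinking stepsize. The local objectives are $L$-smooth and strongly convex with condition number $\kappa$, the network is fixed and undirected, and communication is exact. For every admissible mixing matrix $W$, we identify a number $\kappa_*(W)$ such that gradient tracking with exact local minimization converges on all instances, in all dimensions, if and only if $\kappa<\kappa_*(W)$. Weak mixing raises this threshold. On vertex-transitive networks, $\kappa_*\sim8/\theta^2$ as $\theta=\|I-W\|\to0$, and additional gossip rounds can cause divergence. For quadratics and $\theta<\sqrt2$, a companion threshold separates the condition numbers for which the stepsize $1/L$ suits every fixed budget $K_g$ from those that force it down to order $1/K_g$. If the nodes stop arbitrarily after at least $K\le\kappa$ gradient steps of size $1/L$, convergence holds for $\theta\le\sqrt K/(8\kappa)$ and can fail on two nodes for $\theta\ge32\sqrt K/\kappa$. Finally, with unpreconditioned steps and no drift safeguard, the consensus-aware termination criterion of Wu and Wang can cause divergence on a problem for which every fixed budget converges.

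## 1. Introduction

In decentralized optimization, the $n$ nodes of a graph $\mathcal G=(\mathcal V,\mathcal E)$ exchange messages with their neighbors in order to solve

$$\min_{z\in\mathbb R^p}F(z):=\frac1n\sum_{i=1}^nf_i(z),\tag{1.1}$$

where only node $i$ knows $f_i$. Gradient tracking [2, 3, 4] is a standard approach. When messages are expensive, each node may take $K_g$ local steps between exchanges [5, 6, 7, 8]. The guarantees in these works require a stepsize of order $1/K_g$ or smaller.

Wu and Wang [1] interpret the local steps as inexact minimization of a surrogate. Their Robust Inexact Algorithm (RIA) framework derives convergence, for nonconvex objectives, from two conditions: sufficient descent and bounded deviation. They show that fixed local updates diverge on a convex two-node problem with exact averaging once $K_g\ge4$ and $\alpha>8/(LK_g)$ [1, Proposition 3.5]. Their AdaDQN method obtains a budget-independent stepsize through a safeguard that limits the drift of each node. Two questions remain.

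**Question 1 (Unlimited budgets).** Remark 3.2 of [1] suggests that exact local minimization may work under further structural assumptions. For strongly convex objectives, exactly which networks and condition numbers allow it?

**Question 2 (Adaptive budgets).** If the nodes choose when to stop, when can bounded deviation be dropped?

Exact local minimization with exact averaging is the DANE method [9] with unit step and no proximal term. In that case, the nonquadratic guarantee of [9, Section 5] requires $\kappa<\sqrt2$. The network methods Network-DANE [10] and SONATA [11] are analyzed using proximal terms, damping, or similarity of the objectives. The bounds in [8, 10, 11] improve as mixing becomes faster. Exact worst-case rates are known for a single local update [12], and have been computed numerically for given budgets and horizons [13]. We know of no earlier necessary and sufficient condition for an unlimited budget on a general network. Table 1 compares the closest results.

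**Table 1.** Comparison with existing results. Here $\theta=\|I-W\|$.

| Result | Local work | Source of stability | Converse |
|---|---|---|---|
| [5, 8] | Fixed | $\alpha=\mathcal O(1/K_g)$ | None |
| [1] | Fixed | $\alpha=\mathcal O(1/K_g)$ | Exact averaging, up to constants |
| [1] | Adaptive | Drift safeguard | None |
| [9, 10, 11] | Exact | Proximal term, damping, or similarity | None |
| Theorem 3.3 | Exact | $\kappa<\kappa_*(W)$ | Every network, exact |
| Theorem 4.1 (quadratics) | Any fixed budget | $\kappa<\kappa_q(W)$ | Every network with $\theta<\sqrt2$, for $\kappa>\kappa_q$ |
| Theorem 4.2 | Adaptive | $\theta=\mathcal O(1/\kappa)$ | Two nodes, up to constants |

Our contributions, all for smooth strongly convex objectives and exact communication, are the following.

1. We answer Question 1 for every admissible mixing matrix. A matrix inequality in $n$ scalar variables defines $\kappa_*(W)$. Below it, exact local minimization converges linearly. At or above it, we construct a nonconvergent instance in dimension at most $n$. On some networks no quadratic instance attains this threshold.
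2. For quadratics and $\theta<\sqrt2$, we locate the condition number $\kappa_q(W)$ at which the $1/K_g$ barrier of [1] appears. Below it, $\alpha=1/L$ works for every $K_g$. Making the weights lazy moves $\kappa_q(W)$ past any given $\kappa$.
3. We show that sufficient descent alone guarantees convergence when mixing is weak. For gradient steps of size $1/L$, the required weakness is sharp up to a constant factor on two nodes. We also give an example, with unpreconditioned steps and no drift safeguard, in which the consensus-aware criterion of [1] itself causes divergence.

Several tools are borrowed. The dual function is the one used by decentralized dual methods [14]. The principle that a small dual step permits long local phases appears in ProxSkip [15], a different algorithm. Extracting a worst-case function from a semidefinite certificate is the method of performance estimation [16], and cycles were used to disprove convergence in [17, 18].

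Section 2 fixes the setting. Section 3 treats exact local minimization, and Section 4 treats finite budgets. Section 5 gives examples, and Section 6 concludes.

### 1.1. Notation

Boldface letters denote stacked vectors, such as $\mathbf x=[x_1;\dots;x_n]\in\mathbb R^{np}$. An $n\times n$ matrix acts on them through its Kronecker product with $I_p$. We write $f(\mathbf x)=\sum_if_i(x_i)$, $\mathbf g^t=\nabla f(\mathbf x^t)$, $M=\frac1n\mathbf 1\mathbf 1^{\sf T}$, and $\|a\|_X^2=a^{\sf T}Xa$. A block-diagonal matrix has one $p\times p$ block per node. Matrix norms are spectral norms, and "$L$-smooth" means having an $L$-Lipschitz gradient.

## 2. Problem setting

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa:=L/\mu>1$.

**Assumption 2.** The graph is fixed, connected and undirected, and $n\ge2$.

**Definition 1.** A matrix $\tilde W$ is *admissible* if it is symmetric and doubly stochastic, and its positive entries are exactly those on the diagonal and on the edges.

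Both assumptions are in force throughout. With $K_c\ge1$ gossip rounds per exchange, put

$$W=\tilde W^{K_c},\qquad\Lambda=I-W,\qquad\theta=\|\Lambda\|\in(0,2).$$

The matrix $\Lambda$ is positive semidefinite, and its kernel is spanned by $\mathbf 1$. Its smallest positive eigenvalue is denoted by $\lambda$.

We study the RIA recursion of [1]. Starting from $\mathbf v^0=\mathbf g^0$, node $i$ computes an approximate minimizer $y_i^t$ of

$$\phi_i^t(z)=f_i(z)+\langle v_i^t-\nabla f_i(x_i^t),z\rangle.$$

The network then sets

$$\mathbf x^{t+1}=W\mathbf y^t,\qquad\mathbf v^{t+1}=W(\mathbf v^t+\mathbf g^{t+1}-\mathbf g^t).\tag{2.1}$$

A *local gradient step* is $z\leftarrow z-\alpha\nabla\phi_i^t(z)$, and the first one starts at $x_i^t$. Taking $K_g$ such steps gives Algorithm 1 of [1] with identity preconditioners. *Exact local minimization* means $y_i^t=\arg\min\phi_i^t$. For $\alpha\le1/L$, it is the limit $K_g\to\infty$.

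An *instance* consists of a dimension $p$, functions satisfying Assumption 1, and a point $\mathbf x^0$. Let $\mathbf x^*$ stack $n$ copies of the solution of (1.1). The method *converges* if $(\mathbf x^t,\mathbf v^t)\to(\mathbf x^*,\mathbf 0)$.

Dividing all $f_i$ by $L$ and multiplying $\alpha$ by $L$ leaves $\mathbf x^t$ unchanged. **In all proofs we therefore take $L=1$ and $\mu=1/\kappa$.**

## 3. A dual perspective for gradient tracking with exact local minimization

### 3.1. Dual interpretation

Let $f_i^*$ be the convex conjugate of $f_i$, and define

$$\Phi(\mathbf w)=\sum_if_i^*(w_i),\qquad\mathbf w^t=\mathbf g^t-\mathbf v^t,\qquad\mathbf r^t=\mathbf g^{t+1}-\mathbf w^t.$$

Put $\mathbf w^*=\nabla f(\mathbf x^*)$ and $\Phi^*=\Phi(\mathbf w^*)$. Since $\phi_i^t=f_i-\langle w_i^t,\cdot\rangle$, the stacked surrogate minimizer is $\hat{\mathbf y}^t=\nabla\Phi(\mathbf w^t)$.

**Lemma 3.1.** *For any local solver, the following hold.*

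1. *We have $\mathbf v^{t+1}=W\mathbf r^t$, $\mathbf w^{t+1}=\mathbf w^t+\Lambda\mathbf r^t$, and $M\mathbf w^t=\mathbf 0$.*
2. *If $M\mathbf w=\mathbf 0$, then*
$$\frac1{2L}\|\mathbf w-\mathbf w^*\|^2\le\Phi(\mathbf w)-\Phi^*\le\frac L2\|(I-M)\nabla\Phi(\mathbf w)\|^2.\tag{3.1}$$
3. *A run started from any $\mathbf w^0$ with $M\mathbf w^0=\mathbf 0$ is a run with the standard initialization for the functions $f_i-\langle w_i^0,\cdot\rangle$, whose average is still $F$.*

*Proof.* Part 1 restates (2.1), using $\mathbf w^0=\mathbf 0$.

By Lemma A.1, $\Phi$ is $1$-strongly convex. We have $M\mathbf w^*=\mathbf 0$, and $\nabla\Phi(\mathbf w^*)=\mathbf x^*$ is orthogonal to $\mathbf w-\mathbf w^*$. This gives the left inequality in (3.1). For the right one, minimize the right side of

$$\Phi^*\ge\Phi(\mathbf w)+\langle(I-M)\nabla\Phi(\mathbf w),\mathbf w^*-\mathbf w\rangle+\tfrac12\|\mathbf w^*-\mathbf w\|^2$$

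over the vector $\mathbf w^*-\mathbf w$.

Part 3 holds because linear terms cancel in $\phi_i^t$ and in (2.1). ∎

We use part 3 in every counterexample below.

### 3.2. The network thresholds

For $S=\operatorname{diag}(s_1,\dots,s_n)$ with all $|s_i|<\sqrt2$, let

$$B(S)=2(\Lambda-S)(2I-S^2)^{-1}(\Lambda-S),\qquad C=2I-\Lambda^2.$$

**Definition 2.** For $\theta<\sqrt2$, let $\kappa_*(W)$ be the supremum of all $\kappa'\ge1$ such that

$$(\kappa'-1)B(S)\prec C\tag{3.2}$$

for some $S$ with all $s_i\in[0,1]$. Define $\kappa_q(W)$ in the same way with $s_i\in(-\sqrt2,\sqrt2)$. For $\theta\ge\sqrt2$, set $\kappa_*=\kappa_q=1$.

### 3.3. Convergence analysis for exact local minimization

We first bound the contribution of a single node.

**Lemma 3.2.** *Let $h$ be $1$-strongly convex and $(1+N)$-smooth, with $N>0$. For all $w,r,u\in\mathbb R^p$ and $s\in[0,1]$,*

$$\begin{aligned}&h(w+u)-h(w)-\langle\nabla h(w),u\rangle-\langle\nabla h(w+r)-\nabla h(w),r\rangle\\&\qquad\le\frac12\|u\|^2-\|r\|^2+\frac{N\|u-sr\|^2}{2-s^2}.\end{aligned}$$

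*If $h$ is quadratic, this holds for all $|s|<\sqrt2$.*

*Proof.* The function

$$k(z)=\frac1N\Big(h(w+z)-h(w)-\langle\nabla h(w),z\rangle-\frac12\|z\|^2\Big)$$

is convex and $1$-smooth, with $k(0)=0$ and $\nabla k(0)=0$. Put $e=\nabla k(r)$ and $m=u-sr$. We must show that $k(u)-\langle e,r\rangle\le\|m\|^2/(2-s^2)$.

For every vector $a$, completing the square gives

$$\frac12\|m+sa\|^2-\|a\|^2=\frac{\|m\|^2}{2-s^2}-\frac{2-s^2}2\Big\|a-\frac{sm}{2-s^2}\Big\|^2.\tag{3.3}$$

If $k=\frac12\|\cdot\|_P^2$ with $0\preceq P\preceq I$, apply (3.3) in the seminorm $\|\cdot\|_P$ with $a=r$. This proves the quadratic case.

In general, Lemma A.1 gives $k(r)\le\langle e,r\rangle-\frac12\|e\|^2$ and $\langle e,r-e\rangle\ge0$. Let $d=m+se$, so that $u=(1-s)d+s(r+d-e)$. Convexity and smoothness yield

$$\begin{aligned}k(u)&\le\frac{1-s}2\|d\|^2+s\Big(k(r)+\langle e,d-e\rangle+\frac12\|d-e\|^2\Big)\\&\le\frac12\|d\|^2+s\langle e,r-e\rangle\le\frac12\|d\|^2+\langle e,r-e\rangle.\end{aligned}$$

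Now apply (3.3) with $a=e$. ∎

Symmetry of $\Lambda$ turns this local bound into descent of $\Phi$.

**Theorem 3.3.** *Suppose that $\kappa<\kappa_*(W)$, or that the instance is quadratic and $\kappa<\kappa_q(W)$. Choose $S$ in the corresponding range with $c_0:=\lambda_{\min}(C-(\kappa-1)B(S))>0$. Then exact local minimization converges linearly, and*

$$\Phi(\mathbf w^{t+1})-\Phi^*\le\Big(1-\frac{c_0\lambda^2}{\kappa^2}\Big)\big(\Phi(\mathbf w^t)-\Phi^*\big).$$

*Proof.* Omit the index $t$ and put $\mathbf u=\Lambda\mathbf r$. We have $\nabla\Phi(\mathbf w)=\mathbf y$ and $\nabla\Phi(\mathbf w+\mathbf r)=\mathbf x^{t+1}=\mathbf y-\Lambda\mathbf y$. Hence

$$\langle\nabla\Phi(\mathbf w),\mathbf u\rangle+\langle\nabla\Phi(\mathbf w+\mathbf r)-\nabla\Phi(\mathbf w),\mathbf r\rangle=\langle\mathbf y,\Lambda\mathbf r\rangle-\langle\Lambda\mathbf y,\mathbf r\rangle=0.\tag{3.4}$$

Apply Lemma 3.2 to $f_i^*$ with $s=s_i$ and $N=\kappa-1$, and sum over $i$. By (3.4),

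$$\Phi(\mathbf w+\mathbf u)-\Phi(\mathbf w)\le-\frac12\mathbf r^{\sf T}\big(C-(\kappa-1)B(S)\big)\mathbf r\le-\frac{c_0}2\|\mathbf r\|^2.$$

Since $\mathbf r=\nabla f(W\mathbf y)-\nabla f(\mathbf y)$, we have $\|\mathbf r\|\ge\mu\|\Lambda\mathbf y\|\ge\mu\lambda\|(I-M)\mathbf y\|$. The stated contraction follows from (3.1). Thus $\mathbf w^t\to\mathbf w^*$ linearly. Both $\mathbf x^{t+1}=W\nabla\Phi(\mathbf w^t)$ and $\mathbf v^t=\mathbf g^t-\mathbf w^t$ then converge linearly, to $\mathbf x^*$ and $\mathbf 0$. ∎

Neither threshold can be enlarged on any network.

**Proposition 3.4 (Exact tightness).** *If $\kappa\ge\kappa_*(W)$, exact local minimization fails to converge on some instance with $p\le n$. If $\kappa\ge\kappa_q(W)$, the instance can be chosen quadratic.*

*Proof.* If $\theta\ge\sqrt2$, take $f_i(z)=z^2/2$. Then $\mathbf w^{t+1}=(I-\Lambda^2)\mathbf w^t$, which does not converge from a top eigenvector of $\Lambda$. Assume from now on that $\theta<\sqrt2$, so $C\succ0$.

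**Step 1: a saddle point.** Let $\mathcal Z=\{Z\succeq0:\operatorname{tr}(CZ)=1\}$ and

$$\nu(S)=\max_{Z\in\mathcal Z}\operatorname{tr}(B(S)Z).$$

This is the least $\nu$ with $B(S)\preceq\nu C$. It is positive because $\Lambda$ is not diagonal. Therefore the threshold under consideration equals $1+N$, where $N=1/\inf_S\nu(S)$ and $S$ runs over the corresponding range.

Write $Z$ as the Gram matrix of $r_1,\dots,r_n\in\mathbb R^n$, and let $\mathbf u=\Lambda\mathbf r$. Then

$$\operatorname{tr}(B(S)Z)=2\sum_i\frac{\|u_i-s_ir_i\|^2}{2-s_i^2}.\tag{3.5}$$

This is convex in $S$, because $\|a\|^2/b$ is jointly convex and nonincreasing in $b>0$, and $2-s^2$ is concave.

For each $i$ there is $j\ne i$ with $\Lambda_{ij}\ne0$, and $B(S)_{jj}\ge2\Lambda_{ij}^2/(2-s_i^2)$. So $\nu(S)\to\infty$ as $|s_i|\to\sqrt2$. In the quadratic case we may thus restrict $S$ to a compact box containing all minimizers of $\nu$ in its interior.

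In both cases, Lemma A.2 provides a saddle point $(S,Z)$, with associated vectors $\mathbf r\neq\mathbf 0$ and $\mathbf u$. The matrix $C-NB(S)$ is positive semidefinite and has zero inner product with $Z$. Hence $NB(S)\mathbf r=C\mathbf r$. With $d_i=2(u_i-s_ir_i)/(2-s_i^2)$, this reads

$$\Lambda(\mathbf u+N\mathbf d)=2\mathbf r+NS\mathbf d.\tag{3.6}$$

**Step 2: the local functions.** Set $\mathbf w=-\mathbf u/2$. We construct even, $1$-strongly convex, $(1+N)$-smooth functions $h_i$ such that

$$\nabla h_i(w_i)=w_i-\frac N2d_i,\qquad\nabla h_i(w_i+r_i)=w_i+r_i-\frac N2(1-s_i)d_i.\tag{3.7}$$

If $d_i=0$, take $h_i=\frac12\|\cdot\|^2$. Otherwise omit the index $i$ and put $\beta=\langle r,d\rangle/\|d\|^2-s/2$.

The derivative of (3.5) with respect to $s_i$ is $-2\beta\|d\|^2$. Since $S$ minimizes (3.5), $\beta<0$ forces $s=0$, and $\beta>0$ forces $s=1$. In the quadratic case the minimizer is interior, so $\beta=0$.

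From $u=sr+(1-s^2/2)d$ we obtain

$$a:=-\frac{\langle w,d\rangle}{\|d\|^2}=\frac{1+s\beta}2,\qquad b:=-\frac{\langle w+r,d\rangle}{\|d\|^2}=a-\frac s2-\beta.$$

Let $\operatorname{clip}(\xi,c)$ be the projection of $\xi$ onto $[-c,c]$, and define

$$\chi(\xi)=\begin{cases}\xi,&\beta=0,\\\operatorname{clip}(\xi,1/2),&\beta<0,\\\xi-\operatorname{clip}(\xi,\beta/2),&\beta>0.\end{cases}$$

In these three cases, $(a,b)$ equals $(\frac12,\frac{1-s}2)$, $(\frac12,\frac12-\beta)$ and $(\frac{1+\beta}2,-\frac\beta2)$, respectively. In each case $\chi(a)=\frac12$ and $\chi(b)=\frac{1-s}2$. The function $\chi$ is odd, nondecreasing and $1$-Lipschitz. Hence

$$\nabla h(z)=z+N\chi\big(\langle z,d\rangle/\|d\|^2\big)\,d$$

defines a function with all the required properties. It is quadratic when $\beta=0$.

**Step 3: a cycle of length two.** Take $f_i=h_i^*$. These functions satisfy Assumption 1 because $1+N\le\kappa$. Start from $\mathbf w^0=\mathbf w$, which has zero mean. By (3.7) and (3.6),

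$$\mathbf y^0=-\frac12(\mathbf u+N\mathbf d),\qquad\nabla\Phi(\mathbf w+\mathbf r)=\mathbf y^0+\mathbf r+\frac N2S\mathbf d=W\mathbf y^0.$$

Thus $\mathbf g^1=\mathbf w+\mathbf r$, so $\mathbf r^0=\mathbf r$ and $\mathbf w^1=\mathbf w+\mathbf u=-\mathbf w$. Evenness gives $\mathbf w^t=(-1)^t\mathbf w$.

If $\mathbf w$ were zero, then $\mathbf y^0=\mathbf 0$ and $\nabla\Phi(\mathbf r)=\mathbf 0$, forcing $\mathbf r=\mathbf 0$. So $\mathbf w\ne\mathbf 0$, and the method does not converge. ∎

We record the matrix form of the quadratic case for use in Section 4.

**Corollary 3.5.** *Let $\theta<\sqrt2$.*

1. *Every block-diagonal $X\succ0$ with condition number below $\kappa_q$ satisfies $\Lambda X\Lambda\prec2X$.*
2. *For $p=n$, there are a block-diagonal $X_0$ with $I\preceq X_0\preceq\kappa_qI$ and a vector $\mathbf r\ne\mathbf 0$ such that $\|\Lambda\mathbf r\|_{X_0}^2=2\|\mathbf r\|_{X_0}^2$.*

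*Proof.* Scale $X$ so that $I\preceq X\preceq\kappa'I$ with $1<\kappa'<\kappa_q$. Summing Lemma 3.2 over the blocks and using (3.2) gives $\frac12\|\Lambda\mathbf r\|_X^2-\|\mathbf r\|_X^2<0$ for $\mathbf r\neq\mathbf 0$.

For part 2, take $X_0=\nabla^2\Phi$ from the quadratic cycle above. By (3.4), $\frac12\|\Lambda\mathbf r\|_{X_0}^2-\|\mathbf r\|_{X_0}^2=\Phi(-\mathbf w)-\Phi(\mathbf w)=0$. ∎

### 3.4. Evaluation of the thresholds

Call $W$ *vertex-transitive* if the node permutations that preserve it act transitively. Let $\omega$ be the spectral norm of the off-diagonal part of $W$.

**Proposition 3.6.** *Let $\theta<\sqrt2$ and $\bar\kappa(\theta)=(\sqrt2+\sqrt{2-\theta^2})^2/\theta^2$. Then*

$$\kappa_q\ge\bar\kappa(\theta),\qquad\kappa_*\ge\begin{cases}\bar\kappa(\theta),&\theta\le4/3,\\[1mm]\dfrac{(2-\theta)^2}{2(\theta-1)^2},&\theta>4/3,\end{cases}\tag{3.8}$$

*with equality in both when $W$ is vertex-transitive. Moreover,*

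$$1+\frac{2-\theta^2}{2\omega^2}\le\kappa_*\le\kappa_q\le1+\frac8{\omega^2}.\tag{3.9}$$

*Proof.* Take $S=sI$. In view of the identity

$$(2-s^2)(2-\ell^2)+2(\ell-s)^2=(2-s\ell)^2,$$

condition (3.2) says that $2\kappa'(\ell-s)^2<(2-s\ell)^2$ for every eigenvalue $\ell$ of $\Lambda$. With $\ell=\sqrt2\tanh a_\ell$ and $s=\sqrt2\tanh b$, this becomes $\kappa'\tanh^2(a_\ell-b)<1$.

Only $\ell=0$ and $\ell=\theta$ matter. The best choice is $b=a_\theta/2$, which gives $\coth^2(a_\theta/2)=\bar\kappa(\theta)$. This choice has $s\le1$ exactly when $\theta\le4/3$. Otherwise the best $s\in[0,1]$ is $1$. This proves (3.8).

The function $\nu$ is convex and invariant under the symmetries of $W$. For vertex-transitive $W$, averaging a minimizer over these symmetries produces a scalar minimizer, so equality holds.

For the lower bound in (3.9), take $s_i=\Lambda_{ii}\in[0,1]$. Then $B(S)\preceq2\omega^2I$, while $C\succeq(2-\theta^2)I$. For the upper bound, removing the diagonal of a matrix at most doubles its norm, so $\|\Lambda-S\|\ge\omega/2$ for every $S$. Now use $B(S)\succeq(\Lambda-S)^2$ and $C\preceq2I$. ∎

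**Remark 3.1.** The choice $S=0$ gives $\kappa_*\ge2/\theta^2$. Hence, on any network, the lazy weights $(1-\eta)I+\eta\tilde W$ with $0<\eta\le1/\sqrt{2\kappa}$ and $K_c=1$ make exact local minimization convergent.

**Remark 3.2.** Quadratics are not always the worst case. For two nodes with $\theta=7/5$, we have $\kappa_*=9/8$ and $\kappa_q>1.32$. For exact averaging, both thresholds equal $3+2\sqrt2$. The quadratic half of this last statement also follows from the error recursion in [9] and the Kantorovich inequality.

## 4. Finite local-update budgets without a safeguard

### 4.1. Fixed budgets on quadratic objectives

**Theorem 4.1.** *Let $\theta<\sqrt2$. Suppose that every node takes $K_g$ local gradient steps with $0<\alpha\le1/L$.*

1. *If $\min\{\kappa,\,1+\alpha LK_g\}<\kappa_q$, the method converges linearly on every quadratic instance.*
2. *If $\kappa>\kappa_q$ and*
$$\alpha LK_g>\frac{4(\kappa_q-1)}{(2-\theta^2)(1-\kappa_q/\kappa)},$$
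*it diverges geometrically on some quadratic instance.*

*Proof.* Translate $\mathbf x^*$ to the origin, and let $A=\nabla^2f$. The local phase returns $\mathbf y=\mathbf x-G^{-1}\mathbf v$, where $G^{-1}=\alpha\sum_{k<K_g}(I-\alpha A)^k$. The iteration is linear:

$$\mathbf x^+=W(\mathbf x-G^{-1}\mathbf v),\qquad\mathbf v^+=W\big(\mathbf v+A(\mathbf x^+-\mathbf x)\big).$$

It preserves $M(\mathbf v-A\mathbf x)$. By Lemma 3.1, its runs are those in the subspace $\mathcal S$ where this quantity vanishes.

For an eigenvalue $a$ of $A$, put $\rho=1-\alpha a\in[0,1)$. The matching eigenvalues of $G$ and $G-A$ are $1/(\alpha\sum_{k<K_g}\rho^k)$ and $\rho^{K_g}/(\alpha\sum_{k<K_g}\rho^k)$. Therefore

$$0\preceq G-A\prec(\alpha K_g)^{-1}I\preceq G.\tag{4.1}$$

An eigenvector with eigenvalue $\zeta\ne0$ has the form $\mathbf x=W\mathbf y/\zeta$, $\mathbf v=G(\mathbf x-\mathbf y)$ with $\mathbf y\ne\mathbf 0$. Substitution shows that such a pair is an eigenvector exactly when $P(\zeta)\mathbf y=\mathbf 0$, where

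$$P(\zeta)=(\zeta I-W)G(\zeta I-W)+(\zeta-1)WAW.$$

Expanding gives two expressions for $P(-1)$:

$$\begin{aligned}P(-1)&=2A-\Lambda A\Lambda+(I+W)(G-A)(I+W)\\&=2G-\Lambda G\Lambda+2W(G-A)W.\end{aligned}\tag{4.2}$$

**Proof of part 1.** By (4.1), the condition number of $G$ is at most $1+\alpha K_g$. Corollary 3.5, applied to $A$ or to $G$, gives $P(-1)\succ0$.

Consider a complex eigenvector in $\mathcal S$ with eigenvalue $\zeta\ne0$. Then $\zeta$ is a root of the real polynomial

$$\pi(\xi)=\mathbf y^{\sf H}P(\xi)\mathbf y=a_2\xi^2+a_1\xi+a_0,$$

where $a_2=\mathbf y^{\sf H}G\mathbf y$ and $a_0=\mathbf y^{\sf H}W(G-A)W\mathbf y$. By (4.1), $0\le a_0<a_2$. Also $\pi(-1)>0$ and $\pi(1)=\mathbf y^{\sf H}\Lambda G\Lambda\mathbf y\ge0$. Lemma A.3 shows that $|\zeta|<1$ or $\zeta=1$.

If $\zeta=1$, then $\Lambda\mathbf y=\mathbf 0$, so $\mathbf x=\mathbf y$ has equal blocks and $\mathbf v=\mathbf 0$. Membership in $\mathcal S$ gives $MA\mathbf x=\mathbf 0$. Hence $\mathbf y=\mathbf 0$, a contradiction.

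**Proof of part 2.** Take $X_0$ and $\mathbf r$ from Corollary 3.5, and set

$$\delta=\frac{\kappa-\kappa_q}{\kappa-1},\qquad A=\frac{X_0-\delta I}{\kappa_q-\delta}.$$

Then $\kappa^{-1}I\preceq A\preceq I$ and $\delta/(\kappa_q-\delta)=(1-\kappa_q/\kappa)/(\kappa_q-1)$. By (4.1) and (4.2),

$$\mathbf r^{\sf T}P(-1)\mathbf r\le\Big(\frac4{\alpha K_g}-\frac{(2-\theta^2)(1-\kappa_q/\kappa)}{\kappa_q-1}\Big)\|\mathbf r\|^2<0.$$

Since $P(\xi)\succ0$ for large negative $\xi$, the matrix $P(\zeta)$ is singular for some $\zeta<-1$. The resulting real eigenvector lies in $\mathcal S$, because $M(\mathbf v-A\mathbf x)$ is preserved and $\zeta\ne1$. ∎

### 4.2. Convergence analysis for adaptive budgets

We now allow any local solver, varying with the node and the iteration, that satisfies

$$\phi_i^t(x_i^t)-\phi_i^t(y_i^t)\ge\max\big\{\gamma_1\|v_i^t\|^2,\ \gamma_0\|x_i^t-\hat y_i^t\|^2\big\}\tag{4.3}$$

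for constants $\gamma_0,\gamma_1>0$. The first bound is the sufficient descent condition of [1]. By strong convexity, it implies the second with $\gamma_0=\mu^2\gamma_1$. No separate limit is imposed on the deviation $\|y_i^t-x_i^t\|$.

**Theorem 4.2.** *Suppose that (4.3) holds, that $\theta<1$, and that $\vartheta=\theta/(1-\theta)$ satisfies*

$$q:=\frac{2\vartheta}{\sqrt{\gamma_0\gamma_1}}+\frac{\vartheta^2}{\mu\gamma_1}<1.$$

*Then the method converges linearly. In particular, it does so in each of the following cases.*

1. *Sufficient descent holds with $\gamma_1\le1/(2\mu)$, and $\theta\le\mu\gamma_1/3$.*
2. *Every local phase consists of at least $K$ gradient steps with $\alpha=1/L$, where $1\le K\le\kappa$, and $\theta\le\sqrt K/(8\kappa)$.*

*Proof.* Let $\Delta^t$ be the sum over $i$ of the left side of (4.3). Define the total surrogate gap and the potential by

$$\Gamma^t=f(\mathbf x^t)-\langle\mathbf w^t,\mathbf x^t\rangle+\Phi(\mathbf w^t),\qquad E^t=\Gamma^t+\Phi(\mathbf w^t)-\Phi^*.$$

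Then $0\le\Delta^t\le\Gamma^t\le E^t$. Put $\mathbf u=\Lambda\mathbf r^t$. Strong convexity of $f$ and convexity of $\Phi$ give

$$\begin{aligned}f(\mathbf x^{t+1})-f(\mathbf y^t)-\langle\mathbf w^t,\mathbf x^{t+1}-\mathbf y^t\rangle&\le-\langle\mathbf u,\mathbf y^t\rangle-\frac\mu2\|\Lambda\mathbf y^t\|^2,\\\Phi(\mathbf w^{t+1})-\Phi(\mathbf w^t)&\le\langle\mathbf u,\hat{\mathbf y}^{t+1}\rangle.\end{aligned}$$

Using $\mathbf y^t=\mathbf x^{t+1}+\Lambda\mathbf y^t$ and then Young's inequality, we obtain

$$\begin{aligned}E^{t+1}-E^t+\Delta^t&\le2\langle\mathbf u,\hat{\mathbf y}^{t+1}-\mathbf x^{t+1}\rangle-\langle\mathbf u,\Lambda\mathbf y^t\rangle-\frac\mu2\|\Lambda\mathbf y^t\|^2\\&\le2\|\mathbf u\|\,\|\hat{\mathbf y}^{t+1}-\mathbf x^{t+1}\|+\frac{\|\mathbf u\|^2}\mu-\frac\mu4\|\Lambda\mathbf y^t\|^2.\end{aligned}$$

Since $\mathbf u=\Lambda W^{-1}\mathbf v^{t+1}$, we have $\|\mathbf u\|\le\vartheta\|\mathbf v^{t+1}\|$. By (4.3), the two positive terms total at most $q\Delta^{t+1}$. Hence $V^t=E^t-q\Delta^t$ satisfies $(1-q)E^t\le V^t\le E^t$ and

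$$V^{t+1}\le V^t-(1-q)\Delta^t-\frac\mu4\|\Lambda\mathbf y^t\|^2.\tag{4.4}$$

Strong convexity and descent give $\Gamma^t\le\Delta^t/(2\mu\gamma_1)$ and $\|\mathbf y^t-\hat{\mathbf y}^t\|^2\le2\Gamma^t/\mu$. With (3.1), these imply

$$E^t\le\frac{\|\Lambda\mathbf y^t\|^2}{\lambda^2}+\frac{1+2\kappa}{2\mu\gamma_1}\Delta^t.$$

So (4.4) reduces $V^t$ by a fixed fraction, and $E^t\to0$ linearly. Consequently $\mathbf w^t\to\mathbf w^*$ and $\mathbf x^t-\nabla\Phi(\mathbf w^t)\to\mathbf 0$ linearly, which proves convergence.

In case 1, take $\gamma_0=\mu^2\gamma_1$. Then $\vartheta\le\frac25\mu\gamma_1$ and $q\le0.88$.

In case 2, Lemma A.1 and the bound $1-(1-\mu)^K\ge K/(2\kappa)$ give (4.3) with $\gamma_1=1/2$ and $\gamma_0=K/(4\kappa^2)$. Since $\vartheta\le\sqrt K/(7\kappa)$, we get $q\le2\sqrt8/7+2/49<1$. ∎

**Remark 4.1.** AdaDQN always performs at least one local step, with preconditioners satisfying $\psi I\preceq H\preceq\Psi I$. For $\alpha<2\psi/(L\Psi^2)$, it therefore has sufficient descent with $\gamma_1=\alpha\psi-L\alpha^2\Psi^2/2\le1/(2L)$. Under Assumption 1, exact communication and $\theta\le\mu\gamma_1/3$, its drift safeguard can be deleted for every budget.

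### 4.3. Tightness for adaptive budgets

Consider two nodes with off-diagonal weight $\tau=\theta/2$, objectives $f_1(z)=z^2/2$ and $f_2(z)=\mu z^2/2$, and $\alpha=1$. Write $\mathbf w=(w,-w)$ and $y=y_2$. Node 1 reaches its surrogate minimizer $y_1=w$ in one step. If node 2 takes $k$ steps in the next local phase, Lemma 3.1 gives

$$\begin{aligned}w^+&=(1-\tau-\tau^2-\mu\tau^2)w+\tau\big(\tau-\mu(1-\tau)\big)y,\\y^+&=(1-\mu h_k)\big((1-\tau)y+\tau w\big)-h_kw^+,\end{aligned}\tag{4.5}$$

where $h_k=(1-(1-\mu)^k)/\mu\le k$.

**Proposition 4.3 (Worst-case tightness).** *Let $n=2$, $\alpha=1/L$, $K\geq1$, and $\theta\ge32\sqrt K/\kappa$. For all sufficiently large $K_g$, some periodic schedule of local-step counts in $\{K,K_g\}$, shared by both nodes, diverges on a scalar quadratic instance.*

*Proof.* Run (4.5) with $k=K$ from $(y^0,w^0)=(1,-\mu)$. We claim that $|w^m|>\mu$ for some $m\ge1$.

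Suppose instead that $|w^t|\le\mu$ for all $t$. Then $y^{t+1}\ge\rho y^t-(\tau+K)\mu$, where $\rho=(1-\mu h_K)(1-\tau)\in[0,1]$ and $1-\rho\le K\mu+\tau$. By induction,

$$y^t\ge1-t\beta,\qquad\beta:=2(K\mu+\tau).$$

For $J=\lceil1/\beta\rceil$, this gives $\sum_{t<J}y^t\ge J/2$. Summing the first equation of (4.5) over $t<J$ yields

$$(\tau^2-\mu\tau)\frac J2\le2\mu+3\tau\mu J.$$

Since $1/J\le\beta$, it follows that $\tau^2\le8K\mu^2+15\tau\mu$. But $\tau\ge16\sqrt K\mu$, so the right side is at most $\frac{31}{32}\tau^2$. This contradiction proves the claim.

Now use $k=K$ for $m-1$ iterations and $k=\infty$, meaning $h_k=1/\mu$, for the $m$-th. The resulting linear map sends $(1,-\mu)$ to $(-w^m/\mu)(1,-\mu)$. Its spectral radius therefore exceeds one. By continuity, this remains true when $\infty$ is replaced by any sufficiently large $K_g$.

Every initial pair $(y^0,w^0)$ can be realized, by Lemma 3.1 and a suitable choice of $x_2^0$. Repeating the schedule thus produces an unbounded run. ∎

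**Remark 4.2.** The proposition extends to every network for which $\Lambda$ has a top eigenvector with entries $\pm1$: let the two sign classes play the two nodes. Even rings and hypercubes with uniform edge weights and $K_c=1$ are examples. On them, for small $\theta$ and $\alpha=1/L$, fixed budgets tolerate quadratics with $\kappa$ of order $\theta^{-2}$. Arbitrary stopping tolerates only order $\theta^{-1}$.

## 5. Examples

### 5.1. Effect of additional communication rounds

For the two-node objectives above, exact local minimization gives $y=-\kappa w$. Then (4.5) reduces to

$$w^+=\Big(1-\frac{\theta^2(1+\kappa)^2}{4\kappa}\Big)w.$$

Take $\kappa=9$ and $\tilde W_{12}=1/4$, so that $\theta=1-2^{-K_c}$. The multiplier is $11/36$ for $K_c=1$ and $-9/16$ for $K_c=2$. It is below $-1$ for every $K_c\ge3$. A third gossip round turns convergence into divergence.

The loss can grow with the network. On the star with Metropolis weights, $\tilde W$ has eigenvalues $1$, $0$, and $1-1/n$, the last with multiplicity $n-2$. Thus $\theta=1$ for every $K_c$.

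- For $K_c=1$, we have $\omega=\sqrt{n-1}/n$, and (3.9) gives $\kappa_*>n/2$.
- For $K_c\ge n$, we have $\omega\ge1-\operatorname{tr}(W)/n\ge1/2$, and (3.9) gives $\kappa_*\le33$.

### 5.2. Effect of consensus-aware termination

Consider the local loop of AdaDQN [1] with identity preconditioners, $K_c=1$, and no drift safeguard. Node $i$ takes gradient steps until it has taken $K_g-1$ of them or its current point $z$ satisfies

$$\alpha\|\nabla\phi_i^t(z)\|<\max\big\{\varepsilon\|(\Lambda\mathbf x^t)_i\|,\tilde\varepsilon\big\}.\tag{5.1}$$

It then takes one final step. The test is designed to protect consensus, but it can generate the kind of switching used in Proposition 4.3.

**Proposition 5.1.** *There is $\tau_0>0$ with the following property. Take the two-node problem of Section 4.3 with $0<\tau\le\tau_0$ and $\mu=2\tau^2/3$. Then every fixed budget converges. However, let $\varepsilon=19\tau/15$, let $\tilde\varepsilon>0$ be arbitrary, and let $(1-\mu)^{K_g}\le\tau$. Then rule (5.1) diverges geometrically for suitable linear terms and starting point.*

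*Proof.* For small $\tau$, we have $\kappa=3/(2\tau^2)<\bar\kappa(2\tau)$, since $\tau^2\bar\kappa(2\tau)\to2$. Theorem 4.1 and (3.8) give the first claim.

**Step 1: a limiting map.** Use the state $(y,m)$, where $m=-w/\mu$ is the surrogate minimizer of node 2. Each local step of that node multiplies $z-m^+$ by $1-\mu$. Test (5.1) reads

$$|z-m^+|<R:=\max\big\{1.9(1-2\tau)|y+\mu m|,\ \tilde\varepsilon/\mu\big\}.$$

Let $D=|x_2^+-m^+|$, where $x_2^+=(1-\tau)y-\tau\mu m$. With an unlimited budget, the final distance $|y^+-m^+|$ lies between $(1-\mu)^2\min\{D,R\}$ and $\min\{D,R\}$. The finite budget adds at most $\tau D$.

Together with (4.5), this shows that the next state differs from

$$T(y,m):=\big(m'+\operatorname{clip}(y-m',\,1.9|y|),\ m'\big),\qquad m':=m-1.5y,$$

by at most $c_1\tau\|(y,m)\|+\tilde\varepsilon/\mu$, for an absolute constant $c_1$. The map $T$ is Lipschitz, odd and positively homogeneous.

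**Step 2: an expanding cone.** Let $\mathcal K=\{(y,m):y\ne0,\ 0.98\le m/y\le1.22\}$. After scaling, a point of $\mathcal K$ is $(1,1.1+\eta)$ with $|\eta|\le0.12$. Its first two images under $T$ are

$$(1,\ \eta-0.4)\qquad\text{and}\qquad(\eta,\ \eta-1.9).$$

The third image is $(y_3,m_3)$, where

$$m_3=-1.9-\eta/2,\qquad y_3=m_3+1.9|\eta|.$$

Hence $|y_3|\ge1.6$ and $1\le m_3/y_3\le1.15$, which is strictly inside $\mathcal K$.

Suppose that the true state lies in $\mathcal K$ and $|y|\ge\tilde\varepsilon/(\mu\tau)$. By Step 1, three true iterations differ from $T^3$ by at most $c_2\tau|y|$, for an absolute constant $c_2$. For small $\tau_0$, they therefore return the state to $\mathcal K$ and multiply $|y|$ by at least $1.5$.

Finally, choose $x_2^0=m^0\ge\tilde\varepsilon/(\mu\tau)$. Then $y^0=m^0$, and induction completes the proof. ∎

This example is consistent with the convergence theorem of [1], which retains the drift safeguard and uses a smaller stepsize.

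## 6. Conclusions

For smooth strongly convex objectives with exact communication, the need to restrain local updates depends on the strength of mixing. Exact local minimization converges on all instances precisely when $\kappa<\kappa_*(W)$. On quadratics with $\theta<\sqrt2$, the companion threshold $\kappa_q(W)$ marks the onset of the $1/K_g$ stepsize barrier. With gradient steps of size $1/L$, arbitrary stopping is safe for $\theta\le1/(8\kappa)$, and this order cannot be improved on two nodes.

These are stability results. Weak mixing also slows consensus, and we claim no improvement in communication complexity. For a fixed finite budget on nonquadratic objectives, Theorem 4.2 gives a sufficient condition, but we have not determined the exact threshold. Nonconvex objectives and event-triggered communication errors are not covered.

## Appendix A. Analytical tools

The proofs use three standard results.

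**Lemma A.1** (Smooth convex functions; see [19]).

1. *If $f$ is $\mu$-strongly convex and $L$-smooth, then $f^*$ is $(1/L)$-strongly convex and $(1/\mu)$-smooth, and $\nabla f^*=(\nabla f)^{-1}$.*
2. *For such $f$, we have $f(z)-\min f\le\|\nabla f(z)\|^2/(2\mu)$. A gradient step of size $1/L$ decreases $f$ by at least $\|\nabla f(z)\|^2/(2L)$. It therefore multiplies $f-\min f$ by at most $1-\mu/L$.*
3. *If $k$ is convex and $1$-smooth, then for all $a,b$,*
$$k(a)\ge k(b)+\langle\nabla k(b),a-b\rangle+\tfrac12\|\nabla k(a)-\nabla k(b)\|^2.$$
*Consequently $\langle\nabla k(a)-\nabla k(b),a-b\rangle\ge\|\nabla k(a)-\nabla k(b)\|^2$.*

**Lemma A.2** (Minimax theorem; see [20]). *Let a function be continuous on the product of two nonempty compact convex subsets of Euclidean spaces, convex in its first argument, and concave in its second. Then it has a saddle point.*

**Lemma A.3** (Schur–Cohn test). *Let $\pi(\xi)=a_2\xi^2+a_1\xi+a_0$ be real, with $0\le a_0<a_2$, $\pi(-1)>0$ and $\pi(1)\ge0$. Then each root of $\pi$ equals $1$ or has modulus less than $1$.*
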